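# Communication-Efficient Distributed PCA by Pooled Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of the leading eigenvector of an empirical covariance matrix when $N=Kn$ i.i.d. samples of squared norm at most $b$ are spread over $K$ machines. For eigengap $\delta$, Huang & Pan (2020) need $\mathcal O\big(\frac{b}{\delta\sqrt n}\log\frac1\epsilon\big)$ communication rounds, and the method of Garber et al. (2017) scales with the square root of $b/(\delta\sqrt n)$. We show that the local sample size $n$ can be replaced by the total sample size $N$, that the exponent can be lowered to $2/5$, and that convergence can be made superlinear. With $\kappa=b/(\delta\sqrt N)$ and $L=\log(1/\epsilon)$, our algorithm uses

$$\mathcal O\Big(1+\kappa^{2/5}L^{4/5}+\frac{L}{\log(2+L/\kappa^2)}\Big)$$

rounds, up to logarithms of the dimension, $K$ and the failure probability. Each machine sends one vector per round. For large $K$ and a wide range of $n$, we prove a matching lower bound for randomized protocols in which the local machines answer first-order queries.

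## 1. Introduction

The first principal component of a distribution $\mathcal D$ on $\mathbb R^d$ is the leading eigenvector of $\Sigma=\mathbb E_{x\sim\mathcal D}[xx^\top]$. Given i.i.d. samples $x_1,\dots,x_N$, it is estimated by solving the empirical risk minimization (ERM) problem

$$\min_{\|w\|=1}\ \hat F(w)=-\tfrac12 w^\top\hat Aw,\qquad \hat A=\frac1N\sum_{i=1}^N x_ix_i^\top. \tag{1}$$

We consider (1) when each of $K$ machines holds $n=N/K$ samples and communication is the scarce resource. The only assumption on $\mathcal D$ is that $\|x\|^2\le b$. Let $\lambda$ and $v$ be the leading eigenvalue and eigenvector of $\hat A$, and let $\delta$ be a lower bound on its eigengap. For a target accuracy $\epsilon$, put

$$\kappa=\frac{b}{\delta\sqrt N},\qquad L=\log\frac1\epsilon .$$

The standard bound on the statistical error of $v$ is $\kappa^2$ up to logarithms (Garber et al., 2017), so the case $\kappa\le1$ is of particular interest.

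The distributed Lanczos method takes about $\sqrt{\lambda/\delta}\,L$ rounds and makes no use of the similarity between machines. Two algorithms that do use it are Distributed Shift-and-Invert (DSI) of Garber et al. (2017) and the Riemannian method CEDRE of Huang & Pan (2020). Both rely on a local covariance matrix being within about $b/\sqrt n$ of $\hat A$. Their costs are therefore governed by $b/(\delta\sqrt n)=\sqrt K\kappa$, and they grow polynomially when a fixed dataset is spread over more machines.

In this paper we remove that growth. We give an algorithm, the Pooled-Sketch Eigensolver (POSE), whose cost is described by

$$\Phi(\kappa,L)=\frac{L}{\log\big(1+(L/\kappa^2)^{1/5}\big)}\asymp\begin{cases}\kappa^{2/5}L^{4/5},&L\le\kappa^2,\\[2pt] L/\log(2L/\kappa^2),&L\ge\kappa^2.\end{cases} \tag{2}$$

The table compares the bounds when $\sqrt K\kappa\ge1$. Logarithms that do not involve $\epsilon$ are omitted.

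| Method | Rounds | Rounds at $\kappa=1$ |
|---|---|---|
| CEDRE (Huang & Pan, Theorem 3 and Corollary 2) | $K^{1/2}\kappa L$ | $K^{1/2}L$ |
| DSI (Garber et al.) | $K^{1/4}\kappa^{1/2}L^2$ | $K^{1/4}L^2$ |
| POSE (Theorem 1) | $1+\Phi(\kappa,L)$ | $L/\log L$ |
| Lower bound for first-order protocols (Theorem 2) | $\Phi(\kappa,L)$ | $L/\log L$ |

The key step is to build one preconditioner from all the machines. We show that $\mathcal O(T)$ vectors from each machine determine $\hat A$ up to a spectral error of about $b/\sqrt{NT}$, whatever its spectrum (Lemma 1). This is smaller than the error bound for a local matrix by a factor $\sqrt{KT}$. A preconditioned Lanczos iteration then computes $v$, and balancing the two stages gives (2).

Several ingredients have precedents. Preconditioning with local data goes back to Shamir et al. (2014). Sampling spectral components in proportion to their size is used for gradient compression by Wang et al. (2018), and Islamov et al. (2021) learn Hessians from compressed messages. Our second stage is a variant of the methods of Morgan & Scott (1993) and Golub & Ye (2002). The lower bound builds on the Wishart argument of Braverman et al. (2020). Our contributions are the pooled sketch and its error bound, the resulting round complexity, and a lower bound that accounts for parallel queries and for the master's own samples.

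## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $X+t$ for $X+tI$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $K\ge2$ and $\epsilon\le1/e$. For a failure probability $p\in(0,1)$, let

$$\Lambda=\log(2dK/p).$$

**Definition 1 (accuracy).** The error of a unit vector $w$ is $\Delta(w)=\lambda-w^\top\hat Aw=2(\hat F(w)-\hat F(v))$. We call $w$ *$\epsilon$-accurate* if $\Delta(w)\le\epsilon\delta$.

If the eigengap is at least $\delta$, then $\Delta(w)\ge\delta(1-(w^\top v)^2)$. Hence an $\epsilon$-accurate vector also satisfies $1-(w^\top v)^2\le\epsilon$.

**Definition 2 (rounds).** Machine 1 is the master. In one round it sends at most one vector of $\mathbb R^d$ to each machine, and each machine returns at most one. In a *broadcast protocol*, all machines receive the same vector.

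A broadcast round costs at most two communicated vectors in the accounting of Huang & Pan (2020). As in that work, arithmetic is exact and local computation is not charged.

**Definition 3 (first-order protocols).** A protocol is *first-order* if every reply of machine $k\ge2$ is a linear combination $\sum_i c_ix_i^k$ of its samples. The coefficients may depend on random seeds, on anything the master knows, and on the inner products of these samples with the vectors the machine has received so far. The master may use its own samples in any way.

Such replies include products with the local covariance matrix, mini-batch gradients and raw samples. The power and Lanczos methods and DSI are first-order protocols. The standard facts used in our proofs are stated in Appendix A.

## 3. Algorithm

POSE has two stages. The first, Algorithm 1, builds an approximation $M$ of $\hat A$. Each machine splits its samples into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The *pilot* half is used to choose test vectors. The second-moment matrix of the *response* half is then multiplied by them.

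> **Algorithm 1** SKETCH$(T)$, for $1\le T\le\min(n/2,d)$
>
> 1. Set $\theta=C_0b\Lambda/\min(n,KT)$, $J=\lceil\log_2(KT)\rceil$ and $t_j=2^j\theta$. Let $B_k$ be the second-moment matrix of the response half of machine $k$.
> 2. Each machine $k\ge2$ sends $T$ pilot samples. The master forms the second-moment matrix $H$ of these samples together with its own pilot half.
> 3. **Option I:** $S_k$ is the second-moment matrix of the pilot half of machine $k$. **Option II:** every $S_k$ is that of the master's pilot half.
> 4. Let $(s_i,e_i)$ be the eigenpairs of $S_k$. Draw $u_{k1},\dots,u_{kT}$ independently. Each equals $\sqrt{b/s_i}\,e_i$ with probability $s_i/b$, for every $i$ with $s_i>\theta$, and is $0$ with the remaining probability.
> 5. The master obtains all pairs $(u_{kl},B_ku_{kl})$ and computes
> $$G=\frac1{KT}\sum_{k,l}u_{kl}\,(B_ku_{kl}-Hu_{kl})^\top .$$
> 6. Let $P_0$ and $P_j$ $(1\le j\le J)$ be the spectral projectors of $H$ for $[0,t_0]$ and $(t_{j-1},t_j]$. With $P_{\le j}=P_0+\dots+P_j$ and $\mathcal T(X)=\sum_jP_jX(P_{\le j}-\frac12P_j)$, set
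> $$M'=H+\mathcal T(G)+\mathcal T(G)^\top .$$
> 7. Repeat with the two halves exchanged. **Output** the average $M$ of the two matrices $M'$, weighted by the sizes of their response halves.

Step 4 is well defined because $\operatorname{tr}S_k\le b$. The projectors in Step 6 sum to $I$ because $t_J\ge b$. Algorithm 1 takes at most $6T$ rounds.

With Option I, the machines draw their own test vectors and the master sends nothing, so the protocol is a broadcast protocol. With Option II, the master draws and sends the test vectors, so the protocol is first-order. When $n\ge KT$, no raw samples need to be sent in Step 2, since the proof uses only that $H$ is built from at least $\frac13\max(n,KT)$ pilot samples.

The second stage uses $M$ and a bound $\mu\ge\|M-\hat A\|$. Its basic operation is REFINE$(w,q)$, for a unit vector $w$ and an integer $q\ge1$. Put

$$z=w^\top\hat Aw,\qquad \Psi=z+2\mu-M,\qquad E=\hat A-M+2\mu. \tag{3}$$

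Draw $\xi\sim\mathcal N(0,I)$ and return a unit vector maximizing $x^\top\hat Ax$ over

$$\mathcal K=\operatorname{span}\big\{(\Psi^{-1}E)^jy:\ 0\le j\le q,\ y\in\{w,\Psi^{-1/2}\xi\}\big\}.$$

If $\Psi$ is not positive definite, return $w$. REFINE needs $2(q+1)$ products with $\hat A$, each costing one broadcast round. It never increases the error, because $w\in\mathcal K$.

> **Algorithm 2** POSE$(b,\delta,\epsilon,p)$
>
> 1. Set $\bar\kappa=\Lambda^{3/2}\kappa$, $\bar L=L+\Lambda$ and $T=\lceil\bar\kappa^{2/5}\bar L^{4/5}\rceil$.
> 2. If $T>\min(n/2,d)$, obtain $\hat A$ exactly in $\min(n,d)$ rounds and output $v$.
> 3. Set $M=\text{SKETCH}(T)$, $\mu=C_1\Lambda^{3/2}b/\sqrt{NT}$ and $h=2\mu$. Let $w$ be a leading unit eigenvector of $M$.
> 4. While $h>\delta/400$: set $h\leftarrow5h/6$, then $w\leftarrow\text{REFINE}(w,\lceil C_2\Lambda\sqrt{\mu/h}\,\rceil)$.
> 5. Set $\varrho=\min(1/4,101\mu/\delta)$. Repeat $\lceil L/\log(1/\varrho)\rceil$ times: $w\leftarrow\text{REFINE}(w,\lceil4\sqrt{\mu/\delta}\,\rceil)$.
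> 6. **Output** $w$.

Here $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order.

## 4. Convergence Analysis

The lemmas are proved in Appendix B and the theorems in Appendix C. We begin with the error of the sketch.

**Lemma 1.** *With either option, the output of Algorithm 1 satisfies, with probability at least $1-p/2$,*

$$\|M-\hat A\|\le C_1\Lambda^{3/2}\frac{b}{\sqrt{NT}} .$$

The idea is that the noise in a row of a local matrix has variance proportional to the corresponding eigenvalue. Testing directions in proportion to their eigenvalues therefore equalizes the error across rows. The map $\mathcal T$ reads each block of the symmetric matrix from the side that was tested more often.

The next two lemmas describe REFINE far from the solution and close to it. In both, we assume $\|M-\hat A\|\le\mu$ and $w^\top\hat Aw\ge\lambda_{\max}(M)-\mu$. We write $\Delta$ for the error of $w$ and $\Delta^+$ for the error of REFINE$(w,q)$.

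**Lemma 2.** *Let $0<h\le\Delta$ and $p'\in(0,1)$. If $q\ge C\sqrt{\mu/h}\,\log\frac{4d\mu}{hp'}$, then $\Delta^+\le\frac56\Delta$ with probability at least $1-p'$.*

**Lemma 3.** *If the eigengap of $\hat A$ is at least $\delta$ and $\Delta\le\delta/400$, then*

$$\Delta^+\le\Big(\frac{50\Delta}{\delta}+\frac{4}{(1+q^2\delta/(2\mu))^2}\Big)\Delta .$$

These lemmas yield the main result.

**Theorem 1.** *Let the samples be i.i.d. with $\|x\|^2\le b$, and let $\delta>0$. With either option, Algorithm 2 uses at most*

$$C\Big(1+\Phi\big(\Lambda^{3/2}\kappa,\ L+\Lambda\big)\Big)$$

*rounds. With probability at least $1-p$, its output is $\epsilon$-accurate whenever the eigengap of $\hat A$ is at least $\delta$.*

The theorem needs no warm start and no lower bound on $n$. For fixed $N$, the number of machines enters only through $\Lambda$.

**Corollary 1.** *If $\delta\ge b/\sqrt N$, then $\mathcal O\big(\Lambda^4+L/\log(2+L)\big)$ rounds suffice.*

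To see this, use (2) separately for $L\le\Lambda^4$ and for $L\ge\Lambda^4$. In the second case, $\bar L/\bar\kappa^2\ge L^{1/4}$.

### 4.1. A Gap-Free Bound

Steps 1–4 of Algorithm 2 do not rely on an eigengap.

**Corollary 2.** *Let $\epsilon'>0$, and run Steps 1–4 with $\delta=\epsilon'$ and $L=1$. This takes*

$$\mathcal O\Big(1+\Lambda^{7/5}\Big(\frac{b}{\epsilon'\sqrt N}\Big)^{2/5}\Big)$$

*rounds and gives $\Delta(w)\le\epsilon'$ with probability at least $1-p$.*

The squared norm of the Riemannian gradient at $w$ is then at most $\|(\lambda-\hat A)w\|^2\le\lambda\epsilon'$. The corresponding bound for CEDRE is of order $b/(\epsilon'\sqrt n)$ rounds (Huang & Pan, 2020, Corollary 1).

### 4.2. A Lower Bound

In the hard instance, the population covariance contains a hidden Wishart matrix. The following lemma reduces queries to the data to queries to the population covariance.

**Lemma 4.** *Let $X\in\mathbb R^{N\times d}$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, with $\Sigma\succ0$. Consider an adaptive sequence of right queries $u\mapsto Xu$ and at most $m$ left queries $c\mapsto X^\top c$. A simulator that does not know $\Sigma$ can generate the answers with the correct joint law, provided it holds $m$ independent samples from $\mathcal N(0,\Sigma)$ and is told $\Sigma u$ at each right query $u$.*

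After conditioning on these samples, the hidden matrix is no longer Wishart. The next lemma shows that the properties we need survive this change of measure. For $\eta\in(0,1]$ with $\eta D\ge1$, let $\mathbb P_\eta$ be the law of $\Gamma^\top\Gamma$, where $\Gamma$ is a $(D+\lceil\eta D\rceil)\times D$ matrix with i.i.d. $\mathcal N(0,1/D)$ entries.

**Lemma 5.** *Let $W$ have density proportional to $e^{\ell(W)}$ with respect to $\mathbb P_\eta$, where $|\ell(W)-\ell(W')|\le10^{-3}D\|W-W'\|_*$. A deterministic procedure adaptively multiplies $W$ by vectors spanning a subspace $V$. From the answers, it chooses a vector $r\perp V$, a subspace $U\perp V$, and a subspace $Z\perp V+WV+U$ of codimension at most $10^{-3}D$. Then, outside an event of probability $3e^{-\eta D/60}$, the condition $\frac{\eta^2}{25}I\preceq W\preceq9I$ implies:*

*(a) $y^\top Wy\ge\frac14\|P_Uy\|^2$ for all $y\in V+U$;*

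*(b) $\|r\|^2\le12\eta\,r^\top W^{-1}r$;*

*(c) if $\eta=1$, then $\|P_ZWu\|\ge\frac1{10}\|u\|$ for all $u\in U$.*

*Here $P_U$ and $P_Z$ are orthogonal projectors.*

**Theorem 2.** *There are absolute constants $c_*,C_*,\epsilon_0>0$ with the following property. Let $b,\kappa>0$, $\epsilon\le\epsilon_0$ and $\Phi=\Phi(\kappa,L)$, and suppose that*

$$K\ge C_*(1+\kappa^2/L),\qquad C_*K\Phi\,(1+\Phi/\kappa^2)\le n\le e^{K\Phi}.$$

*Put $d=K\lceil\Phi\rceil+1$ and $\delta=b/(\kappa\sqrt N)$. For every randomized first-order protocol with $R$ rounds, where $1\le R\le c_*\Phi$, there is a distribution on $\{x\in\mathbb R^d:\|x\|^2\le b\}$ under which, with probability at least $3/4$, the eigengap of $\hat A$ is at least $\delta$ and the output is not $\epsilon$-accurate.*

For any $\kappa$ and $\epsilon$, the range for $n$ is nonempty once $K$ is large enough. In this range, POSE with Option II is optimal among first-order protocols up to a factor $\mathcal O(\Lambda^{3/5}(1+\Lambda/L))$. It is optimal up to a constant factor when $L\ge\Lambda^4\max(1,\kappa^2)$.

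Theorem 2 does not cover protocols in which machines other than the master do more general local computation, such as CEDRE or Option I. We claim no lower bound for those.

## 5. Related Work

To our knowledge, DSI and CEDRE give the best earlier round bounds in terms of $b$, $\delta$ and $n$ for solving (1) to arbitrary accuracy. Chen et al. (2022) extend shift-and-invert to eigenspaces. They use $\mathcal O(L^2)$ rounds when the error of a local matrix is small compared with the gap. Fan et al. (2019) and Li et al. (2025) aim at the statistical error of the pooled estimator in one or a few rounds, under further distributional assumptions. Alimisis et al. (2021) count transmitted bits, and Aguié et al. (2026) treat decentralized networks.

On a single machine, Liu et al. (2023) balance the cost of learning a subspace against that of an accelerated iteration. They obtain an exponent $2/5$ for quadratics whose Hessian has bounded Frobenius norm. Our balance is of the same kind, and the factor $1/\sqrt N$ comes from Lemma 1. Square-root rates for preconditioned eigensolvers are known near the solution (Golub & Ye, 2002; Shao et al., 2024), and Lemma 2 uses the random-start argument of Kuczyński & Woźniakowski (1992). We prove Lemmas 2 and 3 to have them in the exact form we need.

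Lower bounds for adaptive matrix–vector queries were proved by Simchowitz et al. (2018) and Braverman et al. (2020). Rectangular Wishart instances also appear in Wu et al. (2026). In these query models, the algorithm does not hold a noisy copy of the whole matrix, as the master does here.

## 6. Conclusion

Pooling a few matrix–vector products from every machine gives a preconditioner whose accuracy depends on the total sample size. Distributed PCA can therefore be solved in about $1+\Phi(\kappa,L)$ rounds, and first-order protocols cannot do better in general. It remains open whether the factors of $\Lambda$ are needed, and whether the lower bound extends to arbitrary messages with a bounded number of bits.

## References

Aguié, P., Even, M., and Massoulié, L. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

Alimisis, F., Davies, P., Vandereycken, B., and Alistarh, D. Distributed principal component analysis with limited communication. *NeurIPS*, 2021.

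Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

Chen, X., Lee, J. D., Li, H., and Yang, Y. Distributed estimation for principal component analysis: an enlarged eigenspace analysis. *JASA*, 2022.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Fan, J., Wang, D., Wang, K., and Zhu, Z. Distributed estimation of principal eigenspaces. *Annals of Statistics*, 2019.

Garber, D., Shamir, O., and Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

Golub, G. H. and Ye, Q. An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. *SIAM J. Sci. Comput.*, 2002.

Huang, L.-K. and Pan, S. J. Communication-efficient distributed PCA by Riemannian optimization. *ICML*, 2020.

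Islamov, R., Qian, X., and Richtárik, P. Distributed second order methods with fast rates and compressed communication. *ICML*, 2021.

Kuczyński, J. and Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

Li, Z., Zhang, X., and Zhou, W. Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus. arXiv:2503.03123, 2025.

Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

Morgan, R. B. and Scott, D. S. Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems. *SIAM J. Sci. Comput.*, 1993.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

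Shao, N., Chen, W., and Bai, Z. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786, 2024.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Wang, H., et al. ATOMO: communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.

Wu, W., et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

## Appendix A. Standard Facts

**(A1) Matrix Bernstein** (Tropp, 2012, Theorem 1.6, applied after centering). Let $Y_i$ be independent $d\times d$ matrices with $\|Y_i\|\le\alpha$. Suppose $\|\sum\mathbb EY_iY_i^\top\|$ and $\|\sum\mathbb EY_i^\top Y_i\|$ are at most $\gamma$. Then $\|\sum(Y_i-\mathbb EY_i)\|\le\sqrt{2\gamma s}+2\alpha s$ with probability at least $1-2de^{-s}$.

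**(A2) Chebyshev polynomials.** The polynomial $\mathrm{Ch}_q$ of degree $q$ is bounded by $1$ in absolute value on $[-1,1]$. For $x\ge0$, it satisfies $\mathrm{Ch}_q(1+x)\ge1+q^2x$ and $\mathrm{Ch}_q(1+2x)\ge\frac12(1+\sqrt x)^{2q}$.

**(A3) Gaussian matrices** (Davidson & Szarek, 2001, Theorem II.13). For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Hence the second-moment matrix of $m$ samples from $\mathcal N(0,\Sigma)$ is within $8\|\Sigma\|\sqrt{d/m}$ of $\Sigma$ with probability at least $1-2e^{-d/2}$.

**(A4) Wishart matrices** (Muirhead, 1982, Theorem 3.2.10). In an isotropic Wishart matrix with $m$ degrees of freedom, the Schur complement of the leading $k\times k$ block is isotropic Wishart with the same scale and $m-k$ degrees of freedom. It is independent of the first $k$ rows.

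**(A5) Chi-square tails.** The quantity $(xe^{1-x})^{m/2}$ bounds $\Pr(\chi^2_m\ge xm)$ for $x>1$ and $\Pr(\chi^2_m\le xm)$ for $x<1$.

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

Let $\bar B=\frac1K\sum_kB_k$. The matrix $\hat A$ is the weighted average of $\bar B$ over the two passes. It therefore suffices to bound $\|M'-\bar B\|$ in one pass, with failure probability $p/4$.

For symmetric $X$ we have $\mathcal T(X)+\mathcal T(X)^\top=X$. Hence $M'-\bar B=\mathcal T(Z)+\mathcal T(Z)^\top$, where $Z=G-(\bar B-H)$. The terms of $\mathcal T(Z)$ have orthogonal ranges, so

$$\|M'-\bar B\|\le2\sqrt{J+1}\,\max_j\|P_jZP_{\le j}\|.$$

Since $T\le d$, we have $J+1\le C\Lambda$. It remains to prove, for all $j$,

$$\|P_jZP_{\le j}\|\le Cb\Lambda/\sqrt{NT}. \tag{4}$$

We apply (A1) $\mathcal O(K(J+1))$ times with $s=C\Lambda$, so the total failure probability is at most $p/4$.

**Relative concentration.** Put

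$$\nu=\frac{C_0b\Lambda}{n},\qquad \nu'=\frac{C_0b\Lambda}{\max(n,KT)},\qquad \Sigma_t=\Sigma+t .$$

Then $\nu'\le\nu\le\theta$. For an average of $m$ samples, apply (A1) to the matrices $\frac1m\Sigma_t^{-1/2}xx^\top\Sigma_t^{-1/2}$, for which $\alpha=\gamma=b/(mt)$ is valid. If $C_0$ is large enough, then for all $t\in\{t_0,\dots,t_J\}$,

$$\|\Sigma_t^{-1/2}(X-\Sigma)\Sigma_t^{-1/2}\|\le\begin{cases}\frac12\sqrt{\nu/t},&X=B_k\text{ or }S_k,\\ \frac12\sqrt{\nu'/t},&X=H.\end{cases} \tag{5}$$

In particular, $\frac12\Sigma_t\preceq X+t\preceq\frac32\Sigma_t$ for all these matrices.

Fix $j$ and write $t=t_j$, $P=P_j$ and $P'=P_{\le j}$. Let $Q_k$ be the spectral projector of $S_k$ for $[0,\theta]$. By definition, $P\preceq\frac2t(H+\theta)$. So (5) gives

$$P\preceq\tfrac6t(S_k+\theta),\qquad \|PQ_k\|^2\le\tfrac{12\theta}t,\qquad \|Q_k\Sigma Q_k\|\le4\theta, \tag{6}$$

$$\|\Sigma_t^{1/2}P'\|\le2\sqrt t,\qquad \|\Sigma_t^{1/2}Q_k\|\le2\sqrt t. \tag{7}$$

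These inequalities use only the pilot samples. Combining (5) and (7) also gives

$$\|(S_k+t)^{-1/2}(B_k-H)P'\|\le\sqrt2\cdot\sqrt{\nu/t}\cdot2\sqrt t=\sqrt{8\nu}. \tag{8}$$

Given the data, $\mathbb E[u_{kl}u_{kl}^\top]=I-Q_k$. Therefore $Z=Z_1-Z_2-Z_3$, where

$$Z_1=G-\mathbb E[G\mid\text{data}],\quad Z_2=\frac1K\sum_kQ_k(B_k-\Sigma),\quad Z_3=\frac1K\sum_kQ_k(\Sigma-H).$$

**The term $Z_1$.** Condition on data satisfying (5). For an eigenpair $(s_i,e_i)$ of $S_k$ with $s_i>\theta$, put $f_i=P'(B_k-H)e_i$. By (6) and (8),

$$\|Pe_i\|^2\le\min\Big(1,\frac{12s_i}t\Big)\le\frac{13s_i}{s_i+t},\qquad \sum_i\frac{f_if_i^\top}{s_i+t}\preceq8\nu I .$$

In particular, $\|f_i\|^2\le8\nu(s_i+t)$.

The matrix $PGP'$ is a sum of $KT$ independent matrices $Y$. Each one from machine $k$ equals $\frac{b}{KTs_i}Pe_if_i^\top$ with probability $s_i/b$. Since $\nu/\theta\le KT/n$,

$$\|Y\|\le\frac b{KT}\sqrt{\frac{104\nu}{\theta}}\le\frac{11b}{\sqrt{NT}}.$$

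The second moments satisfy

$$\mathbb EY^\top Y=\frac b{(KT)^2}\sum_i\frac{\|Pe_i\|^2}{s_i}f_if_i^\top\preceq\frac{104b\nu}{(KT)^2}I,$$

$$\mathbb EYY^\top=\frac b{(KT)^2}\sum_i\frac{\|f_i\|^2}{s_i}Pe_ie_i^\top P\preceq\frac{8b\nu}{(KT)^2}P\big(I+2t(S_k+\theta)^{-1}\big)P\preceq\frac{104b\nu}{(KT)^2}I .$$

The last step uses $\|(S_k+\theta)^{-1/2}P\|^2\le6/t$, which is the first part of (6). Thus (A1) applies with $\gamma=104C_0\Lambda b^2/(NT)$ and gives (4) for $Z_1$.

**The term $Z_2$.** Condition on pilot samples satisfying (6) and (7). This fixes $P$, $P'$ and all $Q_k$, and the $N'\ge N/3$ response samples remain i.i.d. The matrix $PZ_2P'$ is the centered sum of the matrices $Y=\frac1{N'}PQ_kxx^\top P'$. They satisfy $\|Y\|\le b/N'$ and

$$N'^2\|\mathbb EYY^\top\|\le b\|Q_k\Sigma Q_k\|\le4b\theta,\qquad N'^2\|\mathbb EY^\top Y\|\le b\|PQ_k\|^2\|P'\Sigma P'\|\le48b\theta .$$

Since $\theta\le C_0b\Lambda/T$ and $T\le N$, (A1) gives (4) for $Z_2$.

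**The term $Z_3$.** By (5)–(7),

$$\|PQ_k(\Sigma-H)P'\|\le\sqrt{12\theta/t}\cdot2\sqrt t\cdot\tfrac12\sqrt{\nu'/t}\cdot2\sqrt t=\sqrt{48\theta\nu'}=\frac{\sqrt{48}\,C_0b\Lambda}{\sqrt{NT}} .$$

This proves (4). ∎

### B.2. Proof of Lemma 2

The assumptions give $\Delta\le2\mu$, and the matrices in (3) satisfy

$$\Psi\succeq\mu I,\qquad \mu I\preceq E\preceq3\mu I,\qquad E-\Psi=\hat A-z. \tag{9}$$

Let $\tau_1\ge\tau_2\ge\dots>0$ be the eigenvalues of $S=\Psi^{-1/2}E\Psi^{-1/2}$. Put $\gamma=\Delta/(24\mu)\le1/12$. Since $v^\top\Psi v=v^\top Ev-\Delta\le3\mu$,

$$\tau_1\ge\frac{v^\top Ev}{v^\top\Psi v}\ge1+8\gamma .$$

Let $\pi(\tau)=\mathrm{Ch}_q\big(\frac{2\tau}{(1-\gamma)\tau_1}-1\big)$ and $y=\pi(S)\xi$. Splitting the spectrum at $(1-\gamma)\tau_1$ gives

$$y^\top(\tau_1-S)y\le\gamma\tau_1\|y\|^2+\tau_1\|\xi\|^2 .$$

Let $\xi_1$ be the component of $\xi$ along a leading eigenvector of $S$. With probability at least $1-p'$, we have $\|\xi\|^2\le2d/p'$ and $|\xi_1|\ge p'/2$. By (A2) and the choice of $q$,

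$$\frac{\|\xi\|^2}{\|y\|^2}\le\frac{32d}{p'^3}(1+\sqrt\gamma)^{-4q}\le\gamma .$$

Hence $y^\top Sy\ge(1-2\gamma)(1+8\gamma)\|y\|^2\ge(1+4\gamma)\|y\|^2$. The vector $x=\Psi^{-1/2}y$ lies in $\mathcal K$, and (9) gives

$$x^\top(\hat A-z)x\ge4\gamma\,x^\top\Psi x\ge\tfrac\Delta6\|x\|^2 .$$

So $\Delta^+\le\frac56\Delta$. ∎

### B.3. Proof of Lemma 3

We keep the notation of B.2 and assume $\Delta>0$, so that $\tau_1>1$. For $y\perp v$,

$$y^\top(z-\hat A)y\ge\tfrac34\delta\|y\|^2\ge\tfrac\delta{4\mu}y^\top Ey .$$

By (9) and the Courant–Fischer theorem, $\tau_2\le\bar\tau:=(1+\delta/(4\mu))^{-1}$.

Choose eigenvectors of $\Psi^{-1}E$ that are orthogonal for the forms $\Psi$ and $E$, and hence for $\hat A-z$. Let $\mathcal Y$ be the span of all but the first. For $y\in\mathcal Y$ we have $y^\top Ey\le\bar\tau\,y^\top\Psi y$, so

$$y^\top(z-\hat A)y\ge\tfrac\delta{4\mu}y^\top Ey\ge\tfrac\delta4\|y\|^2. \tag{10}$$

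Write $w=x+y$, with $Ex=\tau_1\Psi x$ and $y\in\mathcal Y$. Since $w^\top(\hat A-z)w=0$,

$$y^\top(z-\hat A)y=x^\top(\hat A-z)x\le\Delta\|x\|^2 .$$

Together with (10), this shows that $x\neq0$.

We first bound the error of $x$. We have $(\hat A-z)x=sEx$ with $s=1-1/\tau_1$, and $s\mu\|x\|^2\le x^\top(\hat A-z)x\le\Delta\|x\|^2$. Thus $\|(\hat A-z)x\|\le3\Delta\|x\|$ and $\|(\lambda-\hat A)x\|\le4\Delta\|x\|$. The nonzero eigenvalues of $\lambda-\hat A$ are at least $\delta$, so

$$x^\top(\lambda-\hat A)x\le16\Delta^2\|x\|^2/\delta .$$

Next, let $\pi(\tau)=\mathrm{Ch}_q(2\tau/\bar\tau-1)/\mathrm{Ch}_q(2\tau_1/\bar\tau-1)$. By (A2), $|\pi|\le\omega:=(1+q^2\delta/(2\mu))^{-1}$ on $[0,\bar\tau]$. The vector $\pi(\Psi^{-1}E)w=x+y'$ lies in $\mathcal K$, where $y'\in\mathcal Y$ and $y'^\top(z-\hat A)y'\le\omega^2\Delta\|x\|^2$.

By (10), $\|y'\|\le\omega\|x\|/10$. Therefore $y'^\top(\lambda-\hat A)y'\le1.01\,\omega^2\Delta\|x\|^2$. Since $\lambda-\hat A\succeq0$,

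$$\Delta^+\le\frac{2\,(16\Delta^2/\delta+1.01\,\omega^2\Delta)}{0.81}\le\Big(\frac{50\Delta}\delta+4\omega^2\Big)\Delta .\qquad∎$$

### B.4. Proof of Lemma 4

Let the columns of $V$ be a basis of the right queries made so far, and put $\Pi=V(V^\top\Sigma V)^{-1}V^\top\Sigma$. Let $Q$ project onto the orthogonal complement of the left queries made so far.

Each answer is a linear function of the standard Gaussian matrix $X\Sigma^{-1/2}$, and the function is determined by earlier answers. By induction, the component of that matrix orthogonal to all these functions remains standard Gaussian. Thus, given the answers, $X$ has the law of

$$\bar X+QX'(I-\Pi),\qquad \bar X=(I-Q)X+QX\Pi,$$

where $X'$ is an independent copy of $X$. Both $\Pi$ and $\bar X$ can be computed from the answers and $\Sigma V$.

For a right query $u$, the simulator computes $s^2=u^\top(I-\Pi)^\top\Sigma(I-\Pi)u$ from $\Sigma u$ and $\Sigma V$. It returns $\bar Xu+sQ\xi$ with a fresh $\xi\sim\mathcal N(0,I_N)$. For a left query $c$, it returns $\bar X^\top c+\|Qc\|(I-\Pi)^\top y$, where $y$ is an unused sample. Each answer has the correct conditional law. ∎

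### B.5. Proof of Lemma 5

Put $a=\lceil\eta D\rceil$, $k=\dim V$ and $\rho=10^{-3}$, and condition on the answers. Write $W=W_0+\tilde W$, where $\tilde W$ is the Schur complement of the block on $V$, supported on $V^\perp$. The matrix $W_0\succeq0$ is determined by the answers and has range $WV$.

Under $\mathbb P_\eta$, apply (A4) and rotation invariance one query at a time. This shows that $\tilde W$ has the law of $\Gamma^\top\Gamma$, where $\Gamma:V^\perp\to\mathbb R^{D+a-k}$ has i.i.d. $\mathcal N(0,1/D)$ entries. Under the law in the lemma, the same holds with the density of $\Gamma$ reweighted by $e^{\ell(W_0+\Gamma^\top\Gamma)}$.

**Parts (a) and (c).** Fix a unit vector $u\in U$. Put $g=\Gamma u$ and $\Gamma'=\Gamma(I-uu^\top)$. If $W\preceq9I$, both have norm at most $3$.

Condition on a value of $\Gamma'$ with $\|\Gamma'\|\le3$. As $g$ varies in the ball of radius $3$, the matrix $\Gamma^\top\Gamma$ changes by a matrix of rank at most $2$ and norm at most $18$. So $\ell$ changes by at most $36\rho D$. The ball has Gaussian measure at least $1/2$. Hence the conditional probability of any subset of the ball is at most $2e^{36\rho D}$ times its Gaussian measure.

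Let $\Pi$ project onto $\Gamma Z=\Gamma'Z$, which almost surely has dimension at least $0.9D$. By (A5), the set $\{\|\Pi g\|\le0.7\}$ has Gaussian measure at most $e^{-D/16}$.

Take a $\frac1{250}$-net of the unit sphere of $U$ with at most $501^{\rho D}\le e^{7\rho D}$ points. Outside an event of probability $2e^{43\rho D-D/16}\le2e^{-D/60}$, the condition $W\preceq9I$ implies $\|\Pi\Gamma u\|\ge0.7$ at every net point.

It follows that $\|\Gamma u\|\ge0.7-\frac3{250}\ge\frac12$ for every unit $u\in U$. For $y\in V+U$ we have $y^\top Wy\ge y^\top\tilde Wy=\|\Gamma P_Uy\|^2$, which proves (a).

Now let $\eta=1$. Since $W_0$ vanishes on $Z$, we have $\|\Gamma y\|^2=y^\top Wy\ge\|y\|^2/25$ for $y\in Z$. At each net point, therefore,

$$\|P_ZWu\|=\|P_Z\Gamma^\top\Gamma u\|\ge\tfrac15\|\Pi\Gamma u\|\ge0.14 .$$

At every unit $u\in U$, the left side is then at least $0.14-\frac9{250}>0.1$. This proves (c).

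**Part (b).** We may assume $\|r\|=1$. By block inversion, $r^\top W^{-1}r=r^\top\tilde W^{-1}r=:1/s$, where $\tilde W$ is inverted on $V^\perp$. Under $\mathbb P_\eta$, (A4) shows that $s\sim\chi^2_{a+1}/D$ and that $s$ is independent of $\tilde W-srr^\top$.

Condition on the latter matrix. After reweighting, $s$ has density proportional to $s^{(a-1)/2}e^{-Ds/2+f(s)}$, where $f$ is $\rho D$-Lipschitz. The ratio of this density to that of $2\chi^2_{a+1}/D$ is decreasing, so $s$ is stochastically dominated by $2\chi^2_{a+1}/D$. By (A5), $s\le4(a+1)/D\le12\eta$ except with probability $e^{-a/7}$. ∎

## Appendix C. Proofs of Theorems

### C.1. Proof of Theorem 1 and Corollary 2

Put $\chi=(\bar L/\bar\kappa^2)^{1/5}$. Then $T=\lceil\bar L/\chi\rceil\le1+\Phi(\bar\kappa,\bar L)$. If Step 2 applies, it uses at most $2T$ rounds and is exact. Otherwise $T\le d$, and

$$\frac\mu\delta=\frac{C_1\bar\kappa}{\sqrt T}\le\frac{C_1}{\chi^2}\le C_1d^2. \tag{11}$$

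**Accuracy.** Assume the conclusion of Lemma 1. The initial vector satisfies $w^\top\hat Aw\ge\lambda_{\max}(M)-\mu$ and $\Delta(w)\le2\mu$. All later iterates do too, since REFINE does not increase the error.

In Step 4 we maintain the invariant $\Delta(w)\le h$. If it still holds after $h$ is decreased, there is nothing to prove. Otherwise Lemma 2 restores it. By (11), the loop runs at most $C\Lambda$ times and $\log(\mu/h)\le C\Lambda$ throughout. So, for large $C_2$, Lemma 2 applies with failure probabilities summing to at most $p/2$. Step 4 thus ends with $\Delta(w)\le\min(2\mu,\delta/400)$. No eigengap has been used so far.

In Step 5 we have $q^2\delta/(2\mu)\ge\max(8,\delta/(2\mu))$. By Lemma 3, each call multiplies the error by at most

$$\min\Big(\frac18,\frac{100\mu}\delta\Big)+\min\Big(\frac4{81},\frac\mu\delta\Big)\le\varrho .$$

The output is therefore $\epsilon$-accurate.

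**Rounds.** The sketch takes at most $6T$ rounds. The costs in Step 4 are bounded by a geometric series with sum at most $C\Lambda\sqrt{\mu/\delta}\le C\Lambda/\chi\le CT$. This proves Corollary 2.

Step 5 takes at most $C\sqrt{\mu/\delta}\,L$ rounds if $\mu\ge\delta$, and at most $10\lceil L/\log(1/\varrho)\rceil$ rounds otherwise. In both cases the cost is at most

$$C\Big(1+\frac L{\log(1+\sqrt{\delta/\mu})}\Big)\le C\Big(1+\frac L{\log(1+\chi)}\Big).$$

Here we used (11) and the inequality $\log(1+\chi/s)\ge\frac1s\log(1+\chi)$ for $s\ge1$. ∎

### C.2. Proof of Theorem 2

We use two further absolute constants, $c_0\le1/100$ and $\chi_0\le1$. We fix $c_0$ in Step 2, then $\chi_0$ in Step 3, and finally $c_*$, $C_*$ and $\epsilon_0$.

**Step 1: the instance.** By scaling, take $b=20d$. Since $R\ge1$, we have $\Phi\ge1/c_*\ge1$. Put $D=d-1$ and $\chi=(L/\kappa^2)^{1/5}$. Set $\eta=\chi$ if $\chi\le\chi_0$, and $\eta=1$ otherwise. The hypotheses give $D\ge K\ge C_*\eta^{-4}$, $n\ge d$ and $\delta\le1/100$.

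Let $e_0,\dots,e_D$ be the standard basis and let $\mathcal J=e_0^\perp$. Draw $W\sim\mathbb P_\eta$ on $\mathcal J$, and extend it by $We_0=0$. Fix a smooth, compactly supported function $\phi$ with $|\phi|\le10$ and $\phi(t)=t$ on $[0,9]$. Define

$$\sigma=c_0\sqrt{D/n},\qquad \beta=\sqrt{\delta\sigma\eta/128},$$

$$\Sigma_0=I+2\delta e_0e_0^\top+\beta(e_0e_1^\top+e_1e_0^\top),\qquad \Sigma=\Sigma_0-\sigma\phi(W).$$

Every symmetric matrix within $10\sigma$ of $\Sigma_0$ has its spectrum in $[\frac12,2]$. Also,

$$\frac\delta\sigma=\frac{20d}{c_0\kappa\sqrt{KD}}\asymp\frac{\sqrt\Phi}\kappa=\Big(\frac{\chi^5}{\log(1+\chi)}\Big)^{1/2}. \tag{12}$$

Let $\mathcal D_W$ be the law of $x\,\mathbf 1\{\|x\|^2\le b\}$ for $x\sim\mathcal N(0,\Sigma)$. By (A5) and $N\le e^{2d}$, the probability that any sample is truncated is at most $e^{-d}$. So it suffices to prove the conclusion with probability $0.9$ for random $W$ and Gaussian samples. Averaging over $W$ then gives a fixed hard distribution.

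**Step 2: a good event.** Let $V_0=\operatorname{span}(e_0)$. For $1\le t\le R$, obtain $V_t$ by adding to $V_{t-1}$ the vectors sent by the master in round $t$. Obtain $V_{R+1}$ by adding the output.

Let $x_t$ be a unit maximizer of $x^\top\hat Ax$ on $V_t$, with value $z_t$. Put

$$\Delta_t=\lambda-z_t,\quad r_t=(\hat A-z_t)x_t,\quad U_t=V_{t+1}\cap V_t^\perp,\quad Z_t=(V_{t+1}+\hat AV_t+WV_t)^\perp .$$

Then $r_t\perp V_t$. The codimension of $Z_t$ is at most $3(KR+2)\le10^{-3}D$ if $c_*$ is small.

We claim that with probability at least $0.9$:

1. $\frac{\eta^2}{25}I\preceq W\preceq9I$ on $\mathcal J$, and $e_1^\top W^{-1}e_1\le2/\eta$;
2. $\|\hat A-\Sigma\|\le\zeta:=\min(\delta/8,\beta/2,\sigma/20)$;
3. for each $0\le t\le R$, conclusions (a)–(c) of Lemma 5 hold for $(V_t\cap\mathcal J,r_t,U_t,Z_t)$.

By (A3)–(A5), item 1 fails with probability at most $Ce^{-c\eta^2D}$. By (A3), $\|\hat A-\Sigma\|\le C\sigma/\sqrt K$ except with probability $2e^{-d/2}$. By (12), $\zeta\ge c\sigma\eta^2$. Item 2 follows because $K\ge C_*\eta^{-4}$.

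For item 3, let $X$ be the data matrix. We reveal the master's samples by $n$ left queries. For each vector $u$ added to the spaces $V_t$, we reveal $Xu$ by a right query and then $\hat Au=X^\top(Xu)/N$ by a left query. By Definition 3, each reply of a machine is one more left query. There are at most $n+2KR+2\le2n$ left queries in total.

Item 3 depends only on $W$ and this transcript, so we may compute its probability in the simulation of Lemma 4. There, the restriction of $\hat A$ to $V_t$ and the space $V_{t+1}$ are functions of $2n$ samples, the random seeds, and the products of $\Sigma$ with $V_t$.

We answer these products using $\Sigma_0-\sigma W$ in place of $\Sigma$, and halt if the simulator becomes undefined. This changes nothing when $W\preceq9I$. Given the samples and the seeds, we now have a deterministic procedure that queries $W$.

Let $Y$ be the second-moment matrix of the $2n$ samples. Given the samples, $W$ has density proportional to $e^{\ell(W)}$ with respect to $\mathbb P_\eta$, where

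$$\ell(W)=-n\big(\log\det S+\operatorname{tr}(S^{-1}Y)\big),\qquad S=\Sigma_0-\sigma\phi(W).$$

By (A3), $\|Y-\Sigma_0\|\le C\sqrt{D/n}$ except with probability $2e^{-d/2}$. For such $Y$, the gradient with respect to $S$, namely $nS^{-1}(Y-S)S^{-1}$, has norm at most $C\sqrt{nD}$ on the convex set $\|S-\Sigma_0\|\le10\sigma$. These constants do not depend on $c_0$.

Fourier inversion and the inequality $\|e^{isW}-e^{isW'}\|_*\le|s|\,\|W-W'\|_*$ give $\|\phi(W)-\phi(W')\|_*\le C\|W-W'\|_*$. Therefore

$$|\ell(W)-\ell(W')|\le C\sigma\sqrt{nD}\,\|W-W'\|_*=Cc_0D\,\|W-W'\|_* .$$

Fix $c_0$ so that $Cc_0\le10^{-3}$. By Lemma 5, the probability that item 1 holds and item 3 fails is at most $2e^{-d/2}+3(R+1)e^{-\eta D/60}$. Since $\eta^2D\ge\sqrt D$, $R+1\le D$ and $D\ge C_*$, the claim follows.

The rest of the proof is deterministic on this event. Items 1 and 2 give $z_0=e_0^\top\hat Ae_0\ge1+2\delta-\zeta$. Hence, as quadratic forms on $\mathcal J$,

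$$z-\hat A\succeq\delta+\sigma W\qquad\text{for all }z\ge z_0. \tag{13}$$

Taking $z=\lambda$ and using interlacing shows that the eigengap is at least $\delta$.

Let $F$ be the compression of $\lambda-\hat A$ to $\mathcal J$. Item 2 also gives $\|r_0-\beta e_1\|\le\zeta$, so $\|r_0\|\ge\beta/2$. Since the output lies in $V_{R+1}$, it remains to show that $\Delta_{R+1}>\epsilon\delta$.

**Step 3: the case $\chi\le\chi_0$.** Here (12) gives $\delta\asymp\sigma\eta^2$, with constants independent of $\chi_0$. The matrix $\lambda-\hat A$ is singular and $F\succ0$, so the Schur complement of $F$ vanishes. With (13), this gives

$$\Delta_0=r_0^\top F^{-1}r_0\le\frac{4\beta^2}{\sigma\eta}+\frac{2\zeta^2}\delta\le\frac\delta{16}.$$

Consequently, $F\preceq3\delta+\sigma W\preceq C\sigma W$.

Define the seminorm $\|y\|_\diamond^2=y^\top(\lambda-\hat A)y$. On $\mathcal J$, it is at least $\delta\|y\|^2$. Since $r_t=\Delta_tx_t-(\lambda-\hat A)x_t$ and $\Delta_t\le\Delta_0\le\delta$, every $y\in\mathcal J$ satisfies

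$$|y^\top r_t|\le\Delta_t\|y\|+\sqrt{\Delta_t}\,\|y\|_\diamond\le2\sqrt{\Delta_t}\,\|y\|_\diamond .$$

Thus $r_t^\top F^{-1}r_t\le4\Delta_t$. Lemma 5(b) now gives

$$\|r_t\|^2\le12\eta\,r_t^\top W^{-1}r_t\le C\sigma\eta\,\Delta_t. \tag{14}$$

At $t=0$, this shows that $\Delta_0\ge c\delta$.

We next bound the progress made in one round. We have

$$\sqrt\delta\,\|P_{\mathcal J}x_t\|\le\|x_t\|_\diamond+\|e_0\|_\diamond\le2\sqrt{\Delta_0}\le\sqrt\delta/2,$$

so $(e_0^\top x_t)^2\ge3/4$. We can therefore write $x_{t+1}=\alpha x_t+y$, with $\alpha^2\le4/3$ and $y\in V_{t+1}\cap\mathcal J$. Put $s=\|P_{U_t}y\|$. By (13), Lemma 5(a) and (14),

$$\Delta_t-\Delta_{t+1}=2\alpha\,y^\top r_t-y^\top(z_t-\hat A)y\le2|\alpha|s\|r_t\|-\frac\sigma4s^2\le\frac{16\|r_t\|^2}{3\sigma}\le C_3\eta\,\Delta_t .$$

The constant $C_3$ does not depend on $\chi_0$. Fix $\chi_0\le1/(2C_3)$. Since $\eta R\le c_*\chi\Phi\le2c_*L$,

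$$\Delta_{R+1}\ge c\delta(1-C_3\eta)^{R+1}\ge c\delta\,e^{-8C_3c_*L}>\epsilon\delta$$

for sufficiently small $c_*$ and $\epsilon_0$.

**Step 4: the case $\chi>\chi_0$.** Now $\eta=1$. By (12) and items 1 and 2, we have $\beta\ge c\sigma$ and

$$g:=\|\lambda-\hat A\|\le C(\delta+\sigma)\le C(1+\chi)^3\sigma .$$

Let $v_t$ be the projection of $v$ onto $V_t^\perp$. Projecting the equation $(\lambda-\hat A)v=0$ onto $\mathcal J$ gives $(e_0^\top v)r_0=Fv_0$. Hence

$$1\le|e_0^\top v|+\|v_0\|\le(1+2g/\beta)\|v_0\| .$$

Write $v_t=u+v_{t+1}$ with $u\in U_t$. Projecting the same equation onto $Z_t$ gives

$$P_{Z_t}\hat Au=P_{Z_t}(\lambda-\hat A)v_{t+1}.$$

Since $\Sigma_0u\in V_{t+1}$, Lemma 5(c) and item 2 show that the left side has norm at least $(\sigma/10-\zeta)\|u\|\ge\sigma\|u\|/20$. Therefore

$$\|v_t\|\le(1+20g/\sigma)\|v_{t+1}\| .$$

Because $\chi>\chi_0$, both $1+2g/\beta$ and $1+20g/\sigma$ are at most $(1+\chi)^{C}$. So, for sufficiently small $c_*$,

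$$\|v_{R+1}\|^2\ge(1+\chi)^{-2C(R+2)}\ge e^{-6Cc_*L}>\epsilon .$$

Every unit vector $w\in V_{R+1}$ satisfies $\Delta(w)\ge\delta(1-(w^\top v)^2)\ge\delta\|v_{R+1}\|^2$. Hence $\Delta_{R+1}>\epsilon\delta$. ∎
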